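# The Price of Conditional Independence: Multi-Draft Block Verification Loses the Last ln K Nats

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding with $K$ i.i.d. drafts of length $L$ couples the drafts to a target block so that some draft shares a long prefix with it. Lin et al. (2026) optimize over conditionally independent couplings, in which the drafts stay independent once the target block is known. We ask what this restriction costs. For a single token it can cost a factor of order $K$, because the exact optimum verifies one draft and leaves the others to chance. For long blocks, if the target's next-token probabilities are bounded away from one, the cost is additive and bounded uniformly in $L$. For every such target, the largest loss over draft models equals the expected number of final tokens that carry $\ln K$ nats, up to $O(\log\log K)$. For the uniform target on $N$ tokens it is $\log_N K+O(1)$. We also give a closed form for the restricted optimum that is exact when $K=1$ or $L=1$ and correct within a universal factor for all models. Exact computation is NP-hard already for $K=L=2$. The previously stated formula for this optimum is neither an upper nor a lower bound on it.

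## 1 Introduction

Speculative decoding (SD) lets a small model propose tokens that a large model checks in parallel, without changing the large model's output law (Leviathan et al., 2023; Chen et al., 2023). More tokens are accepted when several drafts are proposed (Sun et al., 2023) and when a draft is verified as a block (Sun et al., 2025).

**SpecTr-GBV** (Lin et al., 2026) combines these ideas in one optimal transport (OT) problem. Its feasible set consists of the **conditionally independent couplings (CIC)**, under which the drafts are independent both before and after conditioning on the target block. The restriction is presented as a consequence of i.i.d. drafting, but it is an additional constraint. If the output is usually copied from some draft, then learning that the first draft disagrees with it makes the second more likely to agree.

This leads to our question: **how many accepted tokens does conditional independence cost?**

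The answer depends on the entropy at the end of the target block. We show that each target block can make deliberate use of only one draft. Different continuations of a prefix, however, can use different drafts. The end of the block can therefore record which draft produced its beginning. Recording an index in $\{1,\dots,K\}$ takes $\ln K$ nats, and essentially nothing else is lost.

The contributions are:

- **The price.** We determine the worst-case loss for every target whose next-token probabilities are bounded away from one. The upper and lower bounds differ by $O(\log\log K)$, uniformly in the block length and vocabulary (Theorem 5.5).
- **The value.** We solve the CIC problem exactly for one token and within a universal factor in general (Theorem 5.3). We prove that its exact value is NP-hard to compute (Theorem 5.8).
- **A correction.** Two small examples contradict Lemma 5.1 and Theorem 5.3 of Lin et al. (2026) as stated (Section 6).

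## 2 Related Work

For one draft, Sun et al. (2025) attain the OT optimum by greedy block verification. For several drafts and one token, the unrestricted optimum is studied by Sun et al. (2023), Khisti et al. (2025) and Hu et al. (2025). For blocks, Weng et al. (2025, 2026) give tree verifiers. Thomas et al. (2026a) give a linear program for multi-path verification and describe the possible laws of a selected draft. The first step of our rounding proof uses the same description, which goes back to Edmonds (1970) and Border (1991). The one-token rule that we prove optimal among CIC couplings is called NaiveTree by Thomas et al. (2026b).

Outside SD, making variables independent by conditioning is the theme of Wyner (1975). For two drafts, the CIC condition says that the output is a *pseudotranscript* in the sense of Prabhakaran and Prabhakaran (2015). Our construction uses the representation of a distribution by independent competing risks (Tsiatis, 1975; Langberg et al., 1978), together with randomized rounding (Raghavan and Thompson, 1987).

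To our knowledge, the value of the CIC problem had been established only for $K=1$, where the constraint is empty. Its distance from the unrestricted optimum had not been studied.

## 3 Preliminaries

This section fixes notation and recalls the two optimization problems.

### 3.1 Multi-Draft Block Verification

Let $\Omega$ be a finite vocabulary. The draft law $p$ and target law $q$ are distributions on *blocks* $y\in\Omega^L$. We write $y^i$ for the first $i$ tokens of $y$, and $x\preceq y$ when $x$ is a prefix of $y$. Prefix probabilities are written $p(x)$ and $q(x)$. Sums over $x$ range over prefixes of lengths $1,\dots,L$.

A *coupling* is a joint law of $(X_1,\dots,X_K,Y)$ in which the $X_k$ are i.i.d. with law $p$ and $Y\sim q$. Its acceptance length $\tau$ is the largest $i\ge0$ such that $X_k^i=Y^i$ for some $k$. Thus

$$
\mathbb E[\tau]=\sum_x \mathbb P(x\preceq Y,\ x\preceq X_k\text{ for some }k).\tag{1}
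$$

Let $\mathrm{OPT}_K(p,q)$ be the maximum of (1) over all couplings.

### 3.2 Conditionally Independent Couplings

A coupling is CIC if $X_1,\dots,X_K$ are independent given $Y$. Let $\mathrm{CIC}_K(p,q)$ be the maximum of (1) over these couplings. Lin et al. (2026) state that it equals

$$
B_K=\sum_x q(x)\Bigl[1-\bigl(1-\min\{p(x)/q(x),1\}\bigr)^K\Bigr].\tag{2}
$$

The constraint has an operational meaning. Suppose $K$ parties each hold one draft and communicate by broadcast, using private randomness. Independent inputs remain independent given the transcript, by the rectangle property of protocols. Hence any protocol whose transcript determines $Y$, and reveals nothing further about the drafts, induces a CIC coupling. The couplings constructed in Section 4 are realized by such protocols.

## 4 Methodology

We first define the price of the constraint and then construct a family of couplings that satisfy it.

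### 4.1 The Price of Conditional Independence

**Definition 4.1 (Price and Suffix Length).** The *price* of a target $q$ is

$$
\Delta_K(q)=\sup_p\,\bigl[\mathrm{OPT}_K(p,q)-\mathrm{CIC}_K(p,q)\bigr].
$$

For $Y\sim q$ and real $s>1$, put

$$
R_i=\frac{q(Y)}{q(Y^i)},\qquad T_s(q)=\mathbb E\,\#\{i\in\{1,\dots,L\}:R_i>1/s\}.
$$

The tokens after position $i$ have total surprisal $-\ln R_i$. So $T_K(q)$ is the expected length of the shortest suffix of $Y$ that carries at least $\ln K$ nats, with length $L$ counted if there is none.

### 4.2 Owner Couplings

A *schedule* consists of an ordering $y_1,\dots,y_n$ of the support of $q$ and an *owner* $\kappa(y)\in\{1,\dots,K\}$ for each of these blocks. Define

$$
S_j=\sum_{l\ge j}q(y_l),\qquad \eta_j=\frac{q(y_j)}{S_j},\qquad
w(y_j)=\prod_{l<j:\ \kappa(y_l)\ne\kappa(y_j)}(1-\eta_l).\tag{3}
$$

Since $S_j=\prod_{l<j}(1-\eta_l)$, we have $w(y_j)\ge S_j>0$.

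Each draft will receive a random *label*. The label law $\nu_k$ of draft $k$ gives mass $q(y)/w(y)$ to each block $y$ that it owns, and the remaining mass to a null label $\perp$.

**Definition 4.2 (Allocation).** An *allocation* for a schedule is a family of numbers $m(x,y)$, indexed by $x\preceq y$ with $q(y)>0$, such that

$$
q(y)\ge m(y^1,y)\ge\dots\ge m(y^L,y)\ge0,\tag{4}
$$

$$
\sum_{y\succeq x:\ \kappa(y)=k}\frac{m(x,y)}{w(y)}\le p(x)\quad\text{for all }x,k.\tag{5}
$$

**Algorithm 1: Owner Coupling**

*Input:* drafts $X_1,\dots,X_K$, a schedule and an allocation.

1. For each $k$, form the coupling of $p$ and $\nu_k$ described in Appendix A.
2. Independently for each $k$, draw the label $Z_k$ given $X_k$ from that coupling.
3. For $j=1,\dots,n$, ask the owner of $y_j$ whether its label is $y_j$. At the first positive answer, return $Y=y_j$.

**Theorem 4.3 (Validity).** *Algorithm 1 is well defined and yields a CIC coupling with $Y\sim q$ and*

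$$
\mathbb E[\tau]\ge\sum_x\sum_{y\succeq x}m(x,y).
$$

The proof is in Appendix A. The answers given in Step 3 are a function of $Y$, so they reveal nothing beyond the output.

## 5 Theoretical Analysis

We begin with the obstruction: a single target block cannot draw more than one draft towards itself.

**Lemma 5.1 (Upper Bound).** *For every CIC coupling, block $y$ and prefix $x$,*

$$
\mathbb P(Y=y,\ \text{no draft extends }x)\ge\bigl(q(y)-p(x)\bigr)_+\bigl(1-p(x)\bigr)^{K-1}.
$$

*Consequently $\mathrm{CIC}_K\le F_K$, where*

$$
F_K=\sum_x\min\Bigl\{Kp(x),\ q(x)-\bigl(1-p(x)\bigr)^{K-1}\sum_{y\succeq x}\bigl(q(y)-p(x)\bigr)_+\Bigr\}.\tag{6}
$$

**Remark 5.2.** Three cases explain the formula.

- **One draft.** We have $F_1=\sum_x\min\{p(x),q(x)\}$, the value of greedy block verification.
- **Last position.** The lemma gives $\mathbb P(\tau=L)\le\sum_y\min\{p(y),q(y)\}+(K-1)\sum_y p(y)q(y)$. Here the additional drafts help only by coincidence.
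- **Early positions.** If $q(y)\le p(x)$ for all $y\succeq x$, the term of $x$ is $\min\{Kp(x),q(x)\}$. That bound holds for every coupling.

Owner couplings show that $F_K$ always has the right order.

**Theorem 5.3 (Value of the CIC Problem).** *For all $p,q,K,L$,*

$$
0.24\,F_K\le \mathrm{CIC}_K\le F_K .
$$

*The upper bound is attained if $K=1$ or $L=1$. In particular, for $L=1$,*

$$
\mathrm{CIC}_K=1-\sum_y\bigl(q(y)-p(y)\bigr)_+\bigl(1-p(y)\bigr)^{K-1}.\tag{7}
$$

The next theorem rounds an unrestricted optimal coupling to an owner coupling. Its error involves only the target.

**Theorem 5.4 (Rounding).** *Let $\chi=\sum_yq(y)^2$. For all $p,q,K,L$ and all $\theta_1,\dots,\theta_L\in[0,1]$,*

$$
\mathrm{OPT}_K-\mathrm{CIC}_K\le\sum_{i=1}^L\Bigl[\mathbb P(R_i>\theta_i)+2\sqrt{K\,\mathbb E[R_i\mathbf 1\{R_i\le\theta_i\}]}\Bigr]+4L\chi^{1/4}.\tag{8}
$$

Combining it with Lemma 5.1 gives our main result.

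**Theorem 5.5 (Price of Conditional Independence).** *Let $K\ge2$, and suppose every next-token probability of $q$ is at most $\rho<1$. Put $C=1/(1-\sqrt\rho)$ and $d=\lceil\log_{1/\rho}K\rceil$. For every $L$,*

$$
T_K(q)-8C\ \le\ \Delta_K(q)\ \le\ T_K(q)+\log_{1/\rho}d+8C .
$$

*Moreover, $\Delta_K(q)\le\log_{1/\rho}K+6C$. The lower bound is witnessed by a draft law for which $\mathrm{OPT}_K=L$.*

**Corollary 5.6 (Memoryless Targets).** *Suppose the target tokens are i.i.d. from a fixed law of entropy $H>0$ nats. As $K\to\infty$, uniformly in $L\ge d$,*

$$
\Delta_K(q)=\frac{\ln K}{H}+O(\log\log K).
$$

*If the tokens are uniform on $N\ge2$ symbols and $L\ge\log_NK$, then $|\Delta_K(q)-\log_NK|\le28$.*

Side information can replace the suffix, nat for nat. Let $\Delta_{K,M}(q)$ be the price when the drafts need only be independent given $(Y,W)$, for some auxiliary variable $W$ with $M$ values.

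**Corollary 5.7 (Side Information).** *For $1\le M<K$, the bounds of Theorem 5.5 hold for $\Delta_{K,M}(q)$ with $K/M$ in place of $K$ and with $5$ added to the upper bounds.*

Finally, no efficiently computable formula is exact in general unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.8 (Hardness).** *For $K=L=2$ and explicitly given rational $p,q$, it is NP-hard to decide whether $\mathrm{CIC}_2(p,q)\ge1$.*

The proofs are in Appendices B to E.

## 6 Examples

This section compares the true CIC optimum with formula (2).

### 6.1 The Formula Need Not Be Attainable

Take $K=2$ and $L=1$, with $p=(\frac12,\frac12)$ and $q=(\frac34,\frac14)$ on tokens $\mathsf a,\mathsf b$. Then $B_2=\frac{11}{12}$, while (7) gives $\mathrm{CIC}_2=\frac78$.

The discrepancy can be a factor of order $K$. Let $q$ be uniform on $n$ tokens. Let $p$ give each of them mass $1/(Kn)$ and put its remaining mass elsewhere. Output the first draft that lies in the support of $q$, or a fresh sample from $q$ if there is none. This shows $\mathrm{OPT}_K=B_K=1-(1-1/K)^K$. By (7), $\mathrm{CIC}_K\to1/K$ as $n\to\infty$.

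### 6.2 The Formula Is Not an Upper Bound

In the first example, append to the target a uniform token from $\{1,2\}$. Append to each draft a fixed new token $\mathsf z$. The second position never matches, so $B_2$ is still $\frac{11}{12}$.

If some draft starts with $\mathsf a$, let $J$ be its index, breaking ties fairly, and output $(\mathsf a,J)$. Otherwise output $\mathsf b$ followed by a uniform token from $\{1,2\}$. The output has the target law. Given any output, at least one of the two drafts is deterministic, so the coupling is CIC. Hence $\mathrm{CIC}_2=1>B_2$.

The derivation of (2) treats the drafts as i.i.d. given each *prefix* of $Y$. This example shows that independence given $Y$ does not pass to prefixes. Identical conditional laws are also too much to ask. If two drafts in a CIC coupling share the conditional law $f(\cdot\mid Y)$, then $\mathbb E[f(z\mid Y)^2]=p(z)^2=(\mathbb Ef(z\mid Y))^2$, so both drafts are independent of $Y$.

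## 7 Conclusions

Conditional independence can remove almost all of the benefit of multiple drafts for a single token. For a long block with enough entropy, it costs about the last $\ln K$ nats of text, and every such target has a draft law that forces this loss.

Our upper bounds on acceptance apply to every verifier that induces a CIC coupling. Our constructions use the full laws $p$ and $q$, as the OT problem allows, and we do not claim that they can be run from one target call. We leave open whether the $\log\log K$ term in Theorem 5.5 is needed for some targets.

## A Proof of Theorem 4.3

**The labels.** If $\kappa(y_j)=k$, then (3) gives

$$
\nu_k(y_j)=\eta_j\prod_{l<j:\ \kappa(y_l)=k}(1-\eta_l).
$$

This is the law of the first success in independent trials, with success probabilities $\eta_j$, at the blocks owned by $k$. So $\nu_k$ is a probability distribution. Since $\eta_n=1$, the owner of $y_n$ never receives $\perp$, and the algorithm terminates.

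**Coupling a draft to its label.** Fix $k$ and set $m(y^{L+1},y)=0$. Process the prefixes in order of decreasing length. At a prefix $x$ of length $i$, consider each $y\succeq x$ owned by $k$. Pair the label $y$ with an amount

$$
\frac{m(y^i,y)-m(y^{i+1},y)}{w(y)}\ge0
$$

of the unused $p$-mass on blocks extending $x$.

By telescoping, the total requested at $x$ and its extensions is the left side of (5). Enough $p$-mass is therefore available. Each label $y$ is used with total mass $m(y^1,y)/w(y)\le\nu_k(y)$. Pair the leftover masses of $p$ and $\nu_k$ arbitrarily. The resulting coupling satisfies

$$
\mathbb P(Z_k=y,\ x\preceq X_k)\ge m(x,y)/w(y)\qquad(x\preceq y,\ \kappa(y)=k).
$$

**The output.** Let $k=\kappa(y_j)$. Then

$$
\{Y=y_j\}=\{Z_k=y_j\}\cap\bigcap_{k'\ne k}\bigl\{Z_{k'}\notin\{y_1,\dots,y_{j-1}\}\bigr\}.
$$

The pairs $(X_{k'},Z_{k'})$ are independent, and this event constrains each pair separately. They therefore remain independent given $Y=y_j$.

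The events with $k'\ne k$ have joint probability $w(y_j)$. Hence $\mathbb P(Y=y_j)=q(y_j)$ and $\mathbb P(Y=y_j,\ x\preceq X_k)\ge m(x,y_j)$. Summing in (1) completes the proof. ∎

## B Proof of Theorem 5.3

We first prove Lemma 5.1, in a form that is also used for Corollary 5.7. Let $E$ be an event of probability $r>0$ given which the drafts are independent, and let $s=p(x)$. We claim that

$$
\mathbb P(E,\ \text{no draft extends }x)\ge(r-s)_+(1-s)^{K-1}.\tag{9}
$$

This is immediate unless $0<s<r$. In that case, put $f_k=\mathbb P(x\preceq X_k\mid E)$, $\ell_k=\max\{1,f_k/s\}$ and $I=\{k:f_k>s\}$. Using conditional independence on the left and unconditional independence on the right,

$$
r\prod_{k\in I}f_k=\mathbb P(E,\ x\preceq X_k\text{ for all }k\in I)\le s^{|I|}.
$$

Thus $\prod_k\ell_k\le1/r$. For $\alpha,\beta\ge1$,

$$
(1-s\alpha)(1-s\beta)-(1-s)(1-s\alpha\beta)=s(\alpha-1)(\beta-1)\ge0.
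$$

All factors $1-s\ell_k$ are nonnegative, so induction gives

$$
\prod_k(1-f_k)\ge\prod_k(1-s\ell_k)\ge(1-s)^{K-1}\Bigl(1-s\prod_k\ell_k\Bigr)\ge(1-s)^{K-1}(1-s/r).
$$

This proves (9). Taking $E=\{Y=y\}$ and summing over $y\succeq x$ bounds the term of $x$ in (1) by the second entry of the minimum in (6). The first entry is the union bound. Lemma 5.1 follows.

We record one elementary consequence of (9):

$$
\begin{aligned}
\mathbb P(E,\ \text{some draft extends }x)&\le r-(r-s)_+(1-s)^{K-1}\\
&\le\min\{r,s\}+r\bigl(1-(1-s)^K\bigr).
\end{aligned}\tag{10}
$$

**The case $L=1$.** Couple $X_1$ and $Y$ maximally, and draw the other drafts independently of this pair. This coupling is CIC. It attains equality in (9) for $E=\{Y=y\}$ and $x=y$, which proves (7).

**The general lower bound.** By the second inequality in (10), $F_K\le V_1+V_2$, where

$$
V_1=\sum_x\min\Bigl\{Kp(x),\sum_{y\succeq x}\min\{q(y),p(x)\}\Bigr\},\qquad
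V_2=\sum_xq(x)\bigl(1-(1-p(x))^K\bigr).
$$

Drawing $Y$ independently of the drafts shows that $\mathrm{CIC}_K\ge V_2$.

To compare with $V_1$, choose independent uniform owners and an independent uniform ordering. Let $Q_{x,k}$ be the total $q$-mass of the blocks that extend $x$ and are owned by $k$. There are numbers $m_0(x,y)$, depending only on the owners, that satisfy (4) and

$$
\sum_{y\succeq x:\ \kappa(y)=k}m_0(x,y)=\min\{p(x),Q_{x,k}\}.
$$

To construct them, work from long prefixes to short ones. The values inherited from the children of $x$ sum to at most the right side. They can be raised to reach it without exceeding $q(y)$.

Then $m(x,y)=w(y)m_0(x,y)$ is an allocation. When $K=1$ we have $w=1$, and Theorem 4.3 gives $\mathrm{CIC}_1=F_1$. In general, $w(y)$ is at least the $q$-mass placed at or after $y$, so $\mathbb E[w(y)\mid\kappa]\ge\frac12$.

For $p(x)>0$, put $b_y=\min\{1,q(y)/p(x)\}$. Then

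$$
\begin{aligned}
\mathbb E\min\{1,Q_{x,k}/p(x)\}
&\ge\mathbb E\Bigl[1-\prod_{y\succeq x}\bigl(1-b_y\mathbf 1\{\kappa(y)=k\}\bigr)\Bigr]\\
&\ge1-e^{-\sum_yb_y/K}\ \ge\ (1-e^{-1})\min\Bigl\{1,\sum_{y\succeq x}b_y/K\Bigr\}.
\end{aligned}
$$

Multiply by $p(x)/2$, sum over $x$ and $k$, and apply Theorem 4.3. This gives $\mathrm{CIC}_K\ge\frac{1-e^{-1}}2V_1$. Therefore $F_K\le\bigl(1+\frac{2e}{e-1}\bigr)\mathrm{CIC}_K\le\mathrm{CIC}_K/0.24$. ∎

## C Proof of Theorem 5.4

We use a standard maximal inequality.

**Lemma C.1.** *Let $(u_y,I_y)$ be finitely many independent pairs with $u_y\in[0,1]$ and $I_y\in\{0,1\}$, and let $b_y\ge0$. Put $Q(t)=\sum_yb_yI_y\mathbf 1\{u_y>t\}$. Then*

$$
\mathbb E\sup_{t\in[0,1]}\bigl(\mathbb EQ(t)-Q(t)\bigr)\le2\Bigl(\sum_yb_y^2\,\mathbb EI_y\Bigr)^{1/2}.
$$

*The same holds with $u_y\le t$ in place of $u_y>t$.*

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\sup_t\sum_y\varepsilon_yb_yI_y\mathbf 1\{u_y>t\}$, where the $\varepsilon_y$ are independent fair signs. Condition on all pairs $(u_y,I_y)$ and sort by $u_y$. The supremum is at most the largest partial sum, including the empty one, of independent symmetric variables. Call their total $\Sigma$.

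Lévy's inequality says that this maximum exceeds $v>0$ with probability at most $2\mathbb P(\Sigma>v)$. Its mean is thus at most $\mathbb E|\Sigma|\le(\sum_yb_y^2I_y)^{1/2}$. Jensen's inequality finishes the proof. The other case is identical. ∎

Throughout this appendix, $\gamma=1-1/K$.

**Step 1: represent an optimal coupling by priorities.** Take an optimal unrestricted coupling, and let $J$ be the first index attaining $\tau$. For every set $A$ of blocks,

$$
\mathbb P(X_J\in A)\le f(A):=1-(1-p(A))^K,
$$

with equality for $A=\Omega^L$. The function $f$ is nondecreasing and submodular, and $f(\emptyset)=0$.

For such $f$, Edmonds (1970) shows that every nonnegative vector satisfying these constraints is a convex combination of greedy vectors. The greedy vector of an ordering $z_1,z_2,\dots$ gives $z_j$ the mass $f(\{z_1,\dots,z_j\})-f(\{z_1,\dots,z_{j-1}\})$. Here that mass is $t_j^K-t_{j+1}^K$, where $t_j=\sum_{l\ge j}p(z_l)$.

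Draw an ordering from the convex combination that represents the law of $X_J$. Draw an independent uniform $U\in(0,1)$, and set $X^*=z_j$ when $t_{j+1}^K<U\le t_j^K$. Then $X^*$ has the law of $X_J$. Integrating $u^{-\gamma}$ over that interval gives

$$
\mathbb E\bigl[U^{-\gamma}\mathbf 1\{X^*=z\}\bigr]=Kp(z).
$$

Draw $Y^*$ given $X^*$ so that $(X^*,Y^*)$ has the law of $(X_J,Y)$. Define

$$
A_x(t)=\tfrac1K\,\mathbb P(x\preceq X^*,\ x\preceq Y^*,\ U\le t).
$$

These nondecreasing functions satisfy

$$
K\sum_xA_x(1)=\mathrm{OPT}_K,\qquad\sum_{c\in\Omega}A_{xc}(t)\le A_x(t),\qquad\int_0^1t^{-\gamma}\,dA_x(t)\le p(x),\tag{11}
$$

where the middle inequality is for $|x|<L$.

**Step 2: choose a schedule and a preliminary allocation.** For each $y$ in the support of $q$, draw $u_y$ from the law of $U$ given $Y^*=y$, and draw a uniform owner $\kappa(y)$. Make all these choices independently. The $u_y$ are almost surely distinct and lie in $(0,1)$. Order the blocks by decreasing $u_y$.

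For each $k$, define $m_0(x,y)$ from long prefixes to short ones. In the rest of this step, $y$ ranges over the blocks that extend $x$ and are owned by $k$. Start with the values at the children of $x$, or with zero if $|x|=L$. Raise the entries one at a time, as far as the following constraints allow:

$$
m_0(x,y)\le q(y),\qquad\sum_{y:\ u_y\le t}m_0(x,y)\le A_x(t)\quad\text{for all }t\in[0,1].\tag{12}
$$

The starting values are feasible by (11), and the final values satisfy (4).

The second constraint in (12) needs checking only at the points $u_y$. Let $t^*$ be the largest point of $\{0\}\cup\{u_y\}$ at which it is tight. Every $y$ with $u_y>t^*$ has $m_0(x,y)=q(y)$, since otherwise that entry could be raised. Put

$$
Q_{x,k}(t)=\sum_{y:\ u_y>t}q(y),\qquad D_{x,k}=\sup_{t\in[0,1]}\bigl(\mathbb EQ_{x,k}(t)-Q_{x,k}(t)\bigr).
$$

For every $t$, we have $\mathbb EQ_{x,k}(t)=\frac1K\mathbb P(x\preceq Y^*,\,U>t)\ge A_x(1)-A_x(t)$. Therefore

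$$
\sum_ym_0(x,y)=A_x(t^*)+Q_{x,k}(t^*)\ge A_x(1)-D_{x,k}.\tag{13}
$$

Also, $u^{-\gamma}=1+\int_u^1\gamma t^{-\gamma-1}\,dt$. Combining this identity with (12) and (11) gives

$$
\sum_ym_0(x,y)\,u_y^{-\gamma}\le\int_0^1t^{-\gamma}\,dA_x(t)\le p(x).\tag{14}
$$

**Step 3: make the allocation feasible.** Set $m(x,y)=m_0(x,y)\min\{1,w(y)/u_y^\gamma\}$. This preserves (4), and (14) implies (5). By Theorem 4.3, (11) and (13), almost every realization satisfies

$$
\mathrm{CIC}_K\ge\mathrm{OPT}_K-\sum_{x,k}D_{x,k}-LG,\qquad G=\sum_yq(y)\Bigl(1-\frac{w(y)}{u_y^\gamma}\Bigr)_+ .\tag{15}
$$

It remains to bound the means of the two errors.

**Step 4: the error at each prefix.** Fix $x$ of length $i$ with $q(x)>0$. Call $y\succeq x$ *heavy* if $q(y)>\theta_iq(x)$, and *light* otherwise. A heavy block contributes at most $q(y)/K$ to $D_{x,k}$. Apply Lemma C.1 to the light blocks, with $I_y=\mathbf 1\{\kappa(y)=k\}$. This gives

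$$
\sum_k\mathbb ED_{x,k}\le\sum_{y\text{ heavy}}q(y)+2\Bigl(K\sum_{y\text{ light}}q(y)^2\Bigr)^{1/2}.
$$

Sum over the prefixes of length $i$, and apply Cauchy–Schwarz with weights $q(x)$:

$$
\sum_{|x|=i}\sum_k\mathbb ED_{x,k}\le\mathbb P(R_i>\theta_i)+2\sqrt{K\,\mathbb E[R_i\mathbf 1\{R_i\le\theta_i\}]}.\tag{16}
$$

**Step 5: the global error.** For $\alpha,\beta\ge0$ we have $(1-\alpha\beta)_+\le(1-\alpha)_++(1-\beta)_+$. Apply this to

$$
\frac{w(y_j)}{u_{y_j}^\gamma}=\Bigl(\frac{S_j}{u_{y_j}}\Bigr)^\gamma\cdot\frac{w(y_j)}{S_j^\gamma}.
$$

For the first factor, let $D=\sup_{t\in[0,1]}\bigl(t-\sum_yq(y)\mathbf 1\{u_y\le t\}\bigr)\ge0$. The sum has mean $t$, so Lemma C.1 gives $\mathbb ED\le2\sqrt\chi$. Since $u_{y_j}-S_j\le D$ and $\gamma\le1$,

$$
\bigl(1-(S_j/u_{y_j})^\gamma\bigr)_+\le\min\{1,D/S_j\}\le\sqrt{D/S_j}.
$$

For the second factor, put $\lambda_l=-\ln(1-\eta_l)$. For $l<j$ we have $\lambda_l=\ln(S_l/S_{l+1})\le q(y_l)/S_j$. The logarithm of the factor is

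$$
\xi_j=\sum_{l<j}\lambda_l\bigl(\gamma-\mathbf 1\{\kappa(y_l)\ne\kappa(y_j)\}\bigr).
$$

Given all the $u_y$ and the owner of $y_j$, the summands are independent and centered. Their total variance is at most $\chi/(4S_j^2)$. The mean negative part of a centered variable is at most half its standard deviation. Hence

$$
\mathbb E\bigl[(1-e^{\xi_j})_+\mid(u_y)_y\bigr]\le\min\Bigl\{1,\frac{\sqrt\chi}{4S_j}\Bigr\}\le\frac{\chi^{1/4}}{2\sqrt{S_j}}.
$$

Every ordering satisfies $\sum_jq(y_j)/\sqrt{S_j}\le\int_0^1s^{-1/2}\,ds=2$. It follows that

$$
\mathbb EG\le2\,\mathbb E\sqrt D+\chi^{1/4}\le(2\sqrt2+1)\chi^{1/4}\le4\chi^{1/4}.
$$

Taking expectations in (15) and using (16) proves (8). ∎

## D Proof of Theorem 5.5

The hypothesis on $q$ gives

$$
R_L=1,\qquad R_i\le\rho R_{i+1},\qquad q(Y^i)\le\rho^i,\qquad\chi\le\rho^L.\tag{17}
$$

**Upper bounds.** Since $\ln(1/\rho)\ge2/C$,

$$
4L\chi^{1/4}\le4L\rho^{L/4}\le\frac{16}{e\ln(1/\rho)}\le3C .
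$$

Write $b_i=K\,\mathbb E[R_i\mathbf 1\{R_i\le\theta_i\}]$. For $i\le L-d$ and any threshold, $b_i\le K\rho^{L-i}\le\rho^{L-d-i}$. Hence $2\sum_{i\le L-d}\sqrt{b_i}\le2C$.

First take $\theta_i=1$ for $i\le L-d$ and $\theta_i=0$ otherwise. Then (8) is at most $d+5C\le\log_{1/\rho}K+6C$.

Next take $\theta_i=1/(Kd)$ for all $i$. By (17), at most $1+\log_{1/\rho}d$ indices have $1/(Kd)<R_i\le1/K$. Thus

$$
\sum_i\mathbb P(R_i>\theta_i)\le T_K(q)+1+\log_{1/\rho}d .
$$

Summing a geometric series along each path gives $\sum_ib_i\le1/(d(1-\rho))$. By Cauchy–Schwarz, $2\sum_{i>L-d}\sqrt{b_i}\le2(1-\rho)^{-1/2}\le2C$. Adding the terms and using $1\le C$ gives $T_K(q)+\log_{1/\rho}d+8C$.

**Lower bound.** Order the blocks lexicographically, and let $\Phi$ be the distribution function of $q$. Let $p$ have distribution function $\Phi^{1/K}$. The largest of the $K$ drafts then has law $q$, so $\mathrm{OPT}_K=L$.

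Consider any CIC coupling. Applying (10) with $E=\{Y=y\}$ and $x=y^i$ gives

$$
\mathbb P(\tau\ge i\mid Y=y)\le\min\{1,p(y^i)/q(y)\}+\min\{1,Kp(y^i)\}.\tag{18}
$$

To average this bound, realize $Y\sim q$ as the quantile of a uniform variable $U$. The blocks extending a prefix $x$ occupy a quantile interval $(\alpha_x,\alpha_x+q(x)]$. If $\alpha_x>0$, then

$$
p(x)=(\alpha_x+q(x))^{1/K}-\alpha_x^{1/K}\le\frac{q(x)}{K\alpha_x}.
$$

When $U\ge2\rho^i$, (17) gives $\alpha_{Y^i}\ge U/2$, so $p(Y^i)\le2q(Y^i)/(KU)$. On the complementary event, bound the left side of (18) by one. This yields

$$
\mathbb P(\tau\ge i)\le2\rho^i+\mathbb E\min\Bigl\{1,\frac2{UKR_i}\Bigr\}+\mathbb E\min\Bigl\{1,\frac{2\rho^i}U\Bigr\}.\tag{19}
$$

Along each path, list the indices with $R_i>1/K$ in increasing order and number them $j=0,1,\dots$. By (17), the index numbered $j$ has $KR_i>\rho^{-j}$. At all other indices, bound the middle term of (19) by one. Finally, note that

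$$
\mathbb E\min\{1,2\rho^j/U\}\le\mathbb E\sqrt{2\rho^j/U}=2\sqrt2\,\rho^{j/2}.
$$

Summing (19) over $i$ gives $\mathbb E[\tau]\le L-T_K(q)+(2+4\sqrt2)C\le L-T_K(q)+8C$. ∎

**Proof of Corollary 5.6.** Read the target tokens backwards. Let $\sigma\le d\le L$ be the first time their total surprisal reaches $\ln K$, so that $T_K(q)=\mathbb E\sigma$. Wald's identity gives $\ln K\le H\,\mathbb E\sigma\le\ln K+h$, where $h$ is the largest surprisal of a token in the support. The first claim follows from Theorem 5.5.

For the uniform target, $\rho=1/N$, $C<3.5$ and $T_K(q)=\lceil\log_NK\rceil$. Use the lower bound and the second upper bound. ∎

**Proof of Corollary 5.7.** Append to the target a token that is uniform on $M$ new symbols. Append to every draft a different new symbol. This leaves $\mathrm{OPT}_K$ unchanged, and the appended target token serves as $W$. It divides $R_1,\dots,R_L$ and $\chi$ by $M$.

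Apply Theorem 5.4 with thresholds $\theta_i/M$ for $i\le L$ and threshold $0$ at position $L+1$. The result is at most the right side of (8), with $K/M$ in place of $K$, plus $5$. The estimates of (8) above hold for any real $K>1$, so the upper bounds follow.

For the lower bound, use the same $p$. Apply (10) to each event $\{Y=y,W=\omega\}$ and sum over $\omega$. This replaces $p(y^i)/q(y)$ by $Mp(y^i)/q(y)$ in (18), and hence $K$ by $K/M$ in (19). The rest of the argument is unchanged. ∎

## E Proof of Theorem 5.8

We reduce from PARTITION, which is NP-complete (Karp, 1972). The input is a list of positive integers $b_1,\dots,b_n$ with sum $2B$. The question is whether they split into two groups of sum $B$.

Put $\varepsilon=1/(2B)$ and $\mu=2\varepsilon-\varepsilon^2$. On the vocabulary $\{\mathsf a,\mathsf b,\mathsf z,1,\dots,n\}$, set

$$
p(\mathsf a,\mathsf z)=\varepsilon,\quad p(\mathsf b,\mathsf z)=1-\varepsilon,\qquad
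q(\mathsf a,j)=\frac{\mu b_j}{2B},\quad q(\mathsf b,1)=1-\mu .
$$

The second token never matches, so $\tau\le1$.

Suppose a CIC coupling has $\mathbb E[\tau]=1$. Given $Y=(\mathsf a,j)$, the two drafts are independent and almost surely one of them starts with $\mathsf a$. Hence some fixed draft $k(j)$ starts with $\mathsf a$ with conditional probability one. For each $k$, it follows that $\sum_{j:\,k(j)=k}q(\mathsf a,j)\le\varepsilon$. Equivalently,

$$
\sum_{j:\ k(j)=k}b_j\le\frac{2B}{2-\varepsilon}\le B+\tfrac12 .
$$

Both sums are integers and they total $2B$, so both equal $B$.

Conversely, suppose groups $I_1,I_2$ of sum $B$ exist. If neither draft starts with $\mathsf a$, output $(\mathsf b,1)$. Otherwise let $J$ be the index of such a draft, breaking ties fairly. Output $(\mathsf a,j)$, where $j\in I_J$ is chosen with probability $b_j/B$.

Each value of $J$ has probability $\mu/2$, so $Y\sim q$. Given $Y$, at least one of the two drafts is deterministic. The coupling is therefore CIC, and it has $\tau=1$. ∎
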